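# Sound and Tractable Censors for Epistemic Confidentiality Policies in DL Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Controlled Query Evaluation over Description Logic ontologies under policies made of epistemic dependencies (EDs). Marconi, Rieti and Rosati recently proposed the MPV censor as a tractable approximation, for $\text{DL-Lite}_{\mathcal R}$, of the intersection of all optimal ground atom censors (the IGA semantics). We show that this approximation is unsound as defined, and we replace it with an increasing sequence of censors. For arbitrary EDs, each of them is sound, satisfies indistinguishability, and has polynomial data complexity. This holds for $\text{DL-Lite}_{\mathcal R}$, for Datalog TBoxes without equality or constants, and for $\mathcal{ELHI}_\bot$ in normal form. Level $k$ coincides with IGA whenever the policy is full and the minimal undisclosable sets have at most $k$ facts. For $\text{DL-Lite}_{\mathcal R}$, a level independent of the data coincides with IGA on a class that includes denials, linear policies and acyclic full policies. Finally, we prove a dichotomy for guarded constant-free policies over normalized $\mathcal{ELHI}_\bot$ TBoxes, provided that existential conclusions do not occur in both. Either every extension of the policy by consent rules is handled exactly at some level, or some such extension makes IGA-entailment coNP-hard.

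## 1 Introduction

This paper is about *Controlled Query Evaluation* (CQE) [4], in which the answers to queries are filtered so that they comply with a confidentiality *policy*. We work with Description Logic (DL) ontologies and with policies made of *epistemic dependencies* (EDs) [7]. An ED allows one conjunctive query to be revealed only if another one is revealed too.

A *ground atom (GA) censor* is a set of entailed facts that complies with the policy. There may be many maximal GA censors, and the *IGA semantics* answers queries over their intersection [8,14].

**Example 1.** A clinic never reveals that someone is under investigation, nor that an employee is also a patient. It reveals that someone is a surgeon only together with their employment, and that a surgeon is suspended only together with the investigation:

$$
\begin{array}{ll}
\forall x\,(\mathrm K\,\mathsf{Inv}(x)\to\bot), &
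\forall x\,(\mathrm K(\mathsf{Emp}(x)\wedge\mathsf{Pat}(x))\to\bot),\\
\forall x\,(\mathrm K\,\mathsf{Surg}(x)\to\mathrm K\,\mathsf{Emp}(x)), &
\forall x\,(\mathrm K(\mathsf{Surg}(x)\wedge\mathsf{Susp}(x))\to\mathrm K\,\mathsf{Inv}(x)).
\end{array}
$$

The TBox is empty. The ABox asserts all five predicates of $\mathsf{eve}$, and asserts $\mathsf{Surg}$ and $\mathsf{Susp}$ of $\mathsf{max}$. About $\mathsf{eve}$, a maximal censor reveals $\{\mathsf{Surg},\mathsf{Emp}\}$, $\{\mathsf{Susp},\mathsf{Emp}\}$ or $\{\mathsf{Susp},\mathsf{Pat}\}$. About $\mathsf{max}$, it reveals only $\mathsf{Susp}$. The intersection is $\{\mathsf{Susp}(\mathsf{max})\}$. ∎

For $\text{DL-Lite}_{\mathcal R}$, IGA-entailment is tractable for denials [8], acyclic full EDs [14] and linear EDs [15]. Related results for database repairs appear in [6,16]. For arbitrary EDs, Marconi, Rieti and Rosati [15] show that it is $\Pi^p_2$-complete in data complexity and lacks the confidentiality guarantee called *indistinguishability*.

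They therefore introduce the *minimal policy violation (MPV) censor*. Their main result states that it is contained in the intersection, satisfies indistinguishability, and is tractable for $\text{DL-Lite}_{\mathcal R}$, where it equals the intersection for denials and for linear EDs. They leave open further cases of equality, other tractable semantics, and the logics $\mathcal{EL}$ and $\mathcal{RL}$.

We first observe that the containment fails on Example 1. We then define censors $\mathcal C_0\subseteq\mathcal C_1\subseteq\cdots$ with stronger guarantees. Call a censor *exact* if it equals the intersection.

- **Soundness and tractability (Theorem 1).** For arbitrary EDs, every $\mathcal C_k$ lies in the intersection, satisfies indistinguishability, and is computable in polynomial time in the data. Besides $\text{DL-Lite}_{\mathcal R}$, this covers Datalog TBoxes without equality or constants, and normalized $\mathcal{ELHI}_\bot$. For $\text{DL-Lite}_{\mathcal R}$, already $\mathcal C_0$ contains the natural sound variant of the MPV censor.
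- **Exactness (Theorem 2).** For $\text{DL-Lite}_{\mathcal R}$, a level independent of the data is exact for each *layered* policy. This class includes the three tractable classes above, as well as policies that mix denials with existential heads. For full policies, we also obtain exactness when minimal undisclosable sets are small, and in some settings with transitive roles where they are unbounded.
- **A dichotomy (Theorem 3).** Take a normalized $\mathcal{ELHI}_\bot$ TBox and a guarded constant-free policy, at most one of which has existential conclusions. Unless $\mathrm{PTIME}=\mathrm{NP}$, IGA-entailment is tractable for all extensions of the policy by consent rules if and only if each such extension has an exact level.

Several ingredients have precedents. Converging families of tractable semantics were introduced for inconsistent ontologies by Bienvenu and Rosati [3], and a polynomial lower approximation of the intersection of repairs appears in [1]. Our refutations are a form of local consistency [11]. Our repair test extends the completeness test for candidate keys of Lucchesi and Osborn [12], and our self-supporting sets are analogous to autarkies [17]. The treatment of transitivity uses the idea of nonrecursive incremental evaluation [9]. The last step of our construction adapts the deletion fixpoint of [15]. For intersection semantics in Horn DLs, lower bounds are given in [18] and sufficient conditions for rewritability in [19].

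Sections 2 and 3 fix the setting, and Section 4 revisits the MPV censor. Section 5 presents the new censors, Section 6 studies the limits of exactness, and Section 7 concludes.

## 2 Preliminaries

Predicates are unary or binary. A *fact* is a ground atom, and an *ABox* is a finite set of facts. We write $X|_V$ for the facts of $X$ whose individuals all lie in $V$. We use the standard abbreviations CQ, BCQ and BUCQ for conjunctive queries, Boolean ones, and unions of Boolean ones. Complexity always means data complexity.

TBoxes are finite first-order theories without constants or equality. Homomorphisms between ABoxes therefore preserve entailment and inconsistency. Facts over predicates that occur in neither a TBox nor a query do not affect the entailment of that query.

We write $\mathsf{cl}_{\mathcal T}(X)$ for the set of facts entailed by $\mathcal T\cup X$, and call $X$ *closed* if $X=\mathsf{cl}_{\mathcal T}(X)$. An *image* of a BCQ $q$ in $X$ is a minimal $I\subseteq X$ with $\mathcal T\cup I\models q$.

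We consider three TBox languages.

- $\text{DL-Lite}_{\mathcal R}$ is defined in [5].
- A *Datalog TBox* consists of safe rules with a nonempty body and with an atom or $\bot$ as head. This covers OWL 2 RL axioms that translate into such rules, including transitivity and role chains.
- A *normalized $\mathcal{ELHI}_\bot$ TBox* has axioms $A_1\sqcap\dots\sqcap A_m\sqsubseteq B$ with $m\ge1$, $\exists R.C\sqsubseteq B$, $A\sqsubseteq\exists R.C$ and $R\sqsubseteq S$. Here $A,A_i$ are concept names, $B$ is a concept name or $\bot$, $C$ is a concept name or $\top$, and $R,S$ are possibly inverse roles.

Normal form is a real assumption here, since normalization creates new facts that censors may contain.

**Definition 1 (Local TBox).** A TBox $\mathcal T$ is *local* if BUCQ entailment has polynomial data complexity and the following hold for all ABoxes $X$ consistent with $\mathcal T$.

- **(L1)** If $\mathcal T\cup X$ entails a BCQ, then $X\neq\emptyset$ and the constants of the BCQ occur in $X$.
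- **(L2)** If $X$ is not closed, then $\mathsf{cl}_{\mathcal T}(Y)\not\subseteq X$ for some $Y\subseteq X$ whose size is bounded in terms of $\mathcal T$.
- **(L3)** If $X$ is closed, every entailed BCQ $q$ has an image in $X$ whose size is bounded in terms of $\mathcal T$ and the number of atoms of $q$.

**Lemma 1.** *TBoxes in the three languages above are local. Moreover, for a normalized $\mathcal{ELHI}_\bot$ TBox, $X$ is consistent and closed whenever $X|_V$ is so for every $V$ that is a singleton or the set of individuals of a fact of $X$.*

*Proof.* Polynomial entailment is well known [5,10]. In $\text{DL-Lite}_{\mathcal R}$, query rewriting gives (L1) and shows that an image of $q$ has at most as many facts as $q$ has atoms [5]. For Datalog, (L1) follows from safety, (L2) is witnessed by a rule body, and (L3) holds because a consistent closed set is itself a model.

For $\mathcal{ELHI}_\bot$, suppose all the stated restrictions of $X$ are consistent and closed. For each individual $a$, let $J_a$ be the chase of the concept facts of $X$ about $a$. It is a tree whose root carries exactly those concept facts. Attach each $J_a$ to $X$ at $a$, and interpret all other constants as isolated elements. Each axiom can be checked within one $J_a$ or on one role fact of $X$, so the result is a model of $\mathcal T$. Its named part is $X$. This proves the last claim, (L1) and (L2).

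A match of $q$ in this model meets $J_a$ only for $a$ in a set $V$ no larger than the number of terms of $q$. By universality of the chase, the facts of $X|_V$ over predicates of $\mathcal T$ and $q$ entail $q$. This proves (L3). ∎

## 3 CQE Framework

We follow [7,15]. An *ED* is a sentence
$$\tau=\forall\vec x_1,\vec x_2\,(\mathrm K q_b(\vec x_1,\vec x_2)\to\mathrm K q_h(\vec x_2)),$$
where the *body* $q_b$ is a CQ containing all the universal variables, and the *head* $q_h$ is a CQ or $\bot$. The ED is *linear* if its body has one atom, *full* if its head has no existential variables, and a *denial* if its head is $\bot$. An *instantiation* of $\tau$ replaces its universal variables by constants.

A *policy* $\mathcal P$ is a finite set of EDs. A theory *satisfies* $\mathcal P$ if it entails the head of every instantiation whose body it entails.

A *CQE instance* is a triple $\mathcal E=\langle\mathcal T,\mathcal P,\mathcal A\rangle$ with $\mathcal T\cup\mathcal A$ consistent. Throughout, $\mathcal T$ is local and $U=\mathsf{cl}_{\mathcal T}(\mathcal A)$.

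**Definition 2 (GA censor).** A *GA censor* is a set $\mathcal C\subseteq U$ such that $\mathcal T\cup\mathcal C$ satisfies $\mathcal P$. It is *optimal* if it is maximal under inclusion. The intersection of the optimal censors is $\mathcal C_{\mathsf{IGA}}$, and $\mathcal E$ *IGA-entails* a BUCQ $q$ if $\mathcal T\cup\mathcal C_{\mathsf{IGA}}\models q$.

A subset of $U$ is *disclosable* if some GA censor contains it. A *MUS* is a minimal undisclosable subset of $U$.

An entailment relation is *sound* if it implies IGA-entailment. It satisfies *indistinguishability* if every instance entails the same BUCQs as some instance $\langle\mathcal T,\mathcal P,\mathcal A'\rangle$ in which $\mathcal T\cup\mathcal A'$ satisfies $\mathcal P$.

We will use a propositional description of censors. A *rule* is a pair $(B,\mathcal H)$, with *body* $B\subseteq U$ and a family $\mathcal H$ of subsets of $U$, its *heads*. A set $X$ *violates* the rule if it contains $B$ but no head. A rule is *definite* if it has exactly one head, and *headless* if it has none.

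Fix $d\geq1$, depending only on $\mathcal T$ and $\mathcal P$, that bounds the sizes in (L2) and, for all bodies and heads of $\mathcal P$, in (L3). The *rules of $\mathcal E$* are as follows, with images taken in $U$.

1. For each $\beta\in U$ and each image $B$ of $\beta$ with $|B|\le d$, take $(B,\{\{\beta\}\})$.
2. For each instantiation of an ED and each image $B$ of its body with $|B|\le d$, take $(B,\mathcal H)$. If the ED is not full, $\mathcal H$ consists of the images of the head that have at most $d$ facts. If it is full, $\mathcal H=\{H\}$ when the set $H$ of head atoms lies in $U$, and $\mathcal H=\emptyset$ otherwise. In particular, denials give headless rules.

By (L1), there are polynomially many rules and their bodies are nonempty. A *solution* is a subset of $U$ that violates no rule.

**Lemma 2.** *The solutions are the closed GA censors, and the maximal solutions are the optimal censors. The empty set is a solution.*

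*Proof.* By (L2), a set satisfies the rules of the first kind iff it is closed. By (L3), a closed set satisfies those of the second kind iff it is a GA censor. The closure of a GA censor is a GA censor, so optimal censors are closed. The last claim holds because bodies are nonempty. ∎

We write $\mathsf{sat}(X)$ for the least superset of $X$ that violates no definite rule, and call $X$ *saturated* if $X=\mathsf{sat}(X)$. Saturated sets are closed, and every solution containing $X$ contains $\mathsf{sat}(X)$.

## 4 The MPV Censor Revisited

By [15, Def. 6], an *MPV with respect to* $X\subseteq U$ is a subset of $U$ that is minimal with the following property: together with $\mathcal T$, it entails the body of some instantiation whose head is not entailed by $\mathcal T\cup X$. Minimality is thus taken across all EDs. Starting from $X=U$, one repeatedly removes the facts of all MPVs with respect to the current set. The result is $\mathcal C_{\mathsf{MPV}}$.

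**Proposition 1.** *The inclusion $\mathcal C_{\mathsf{MPV}}\subseteq\mathcal C_{\mathsf{IGA}}$ stated in [15, Thm. 4] can fail, even for an empty TBox and an acyclic full policy.*

*Proof.* In Example 1, the MPVs with respect to $U$ are
$$\{\mathsf{Inv}(\mathsf{eve})\},\qquad\{\mathsf{Emp}(\mathsf{eve}),\mathsf{Pat}(\mathsf{eve})\},\qquad\{\mathsf{Surg}(\mathsf{max})\}.$$
In the second round, these remain MPVs and $\{\mathsf{Surg}(\mathsf{eve})\}$ becomes one. The violation $\{\mathsf{Surg}(\mathsf{eve}),\mathsf{Susp}(\mathsf{eve})\}$ first appears in the same round, so it is never minimal. Later rounds have the same MPVs.

Both Definition 6 and Algorithm 3 of [15] therefore return $\{\mathsf{Susp}(\mathsf{eve}),\mathsf{Susp}(\mathsf{max})\}$. But $\mathsf{Susp}(\mathsf{eve})\notin\mathcal C_{\mathsf{IGA}}$. ∎

The argument in [15] produces an image of the body of one instantiation, and such an image need not be an MPV. The natural correction is to test minimality separately for each instantiation. The iteration then computes the greatest set $L\subseteq U$ such that

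> $(*)$ if an image in $U$ of the body of an instantiation meets $L$, then $\mathcal T\cup L$ entails its head.

We denote this set by $\mathcal C_{\mathsf{sep}}$. It contains the AMPV censor of [15], which is obtained by skipping minimization altogether and hence satisfies $(*)$.

The correction loses information. In Example 1 it gives the empty set. It is not even exact for denials: if both $A(a)$ and $A(a)\wedge B(a)$ are denied, it removes the harmless fact $B(a)$ from $\{A(a),B(a)\}$.

## 5 The Level-$k$ Censor

A fact belongs to $\mathcal C_{\mathsf{IGA}}$ exactly when every solution can be extended to one containing it. We certify this property in three steps: we find small undisclosable sets, find violations that can always be repaired by adding facts, and test the effect of inserting the fact.

### 5.1 Construction and Complexity

Fix an integer $k\ge0$. All sets below are subsets of $U$.

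**Definition 3 (Refuted sets).** $\mathcal F_k$ is the least family that contains every $Y$ with $|Y|\le k$ for which there is a rule $(B,\mathcal H)$ such that

- $B\subseteq\mathsf{sat}(Y)$, and
- for each $H\in\mathcal H$, the set $\mathsf{sat}(Y\cup H)$ contains a member of $\mathcal F_k$.

A set is *clean* if it contains no member of $\mathcal F_k$.

A solution containing such a $Y$ contains some $\mathsf{sat}(Y\cup H)$. By induction, all members of $\mathcal F_k$ are undisclosable. Hence disclosable sets are clean.

**Definition 4 (Repairable rules).** $\mathcal G_k$ is the greatest set $\mathcal G$ of rules such that each $(B,\mathcal H)\in\mathcal G$ has a subfamily $\mathcal H'\subseteq\mathcal H$ of at most $k+1$ heads with the following property. For every clean $X\supseteq B$, there is $H\in\mathcal H'$ such that

- $X\cup H$ is clean, and
- every rule whose body is contained in $X\cup H$ but not in $X$ belongs to $\mathcal G$.

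The requirement on each rule is monotone in $\mathcal G$, so the greatest such set exists.

**Lemma 3.** *A clean set that violates only rules of $\mathcal G_k$ is disclosable.*

*Proof.* We use induction on $|U\setminus X|$. If $X$ violates nothing, it is a solution. Otherwise, take a violated rule and the head $H$ given by Definition 4. The set $X\cup H$ is clean and strictly larger. A rule that it violates either has its body in $X$, and is then violated by $X$, or belongs to $\mathcal G_k$ by the choice of $H$. So the induction hypothesis applies. ∎

The insertion of a fact $\alpha$ is approximated by
$$X\oplus_k\alpha\;=\;X\cup\bigcup\{\mathsf{sat}(Y\cup\{\alpha\})\mid Y\subseteq X,\ |Y|\le k\}.$$

**Definition 5 (Safe facts).** A fact $\alpha\in U$ is *$k$-safe* if, for every saturated clean $X$,

- $X\oplus_k\alpha$ is clean, and
- every rule violated by $X\oplus_k\alpha$ has its body in $X$ or belongs to $\mathcal G_k$.

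$S_k$ is the set of facts that are $j$-safe for some $j\le k$.

**Lemma 4.** $S_k\subseteq\mathcal C_{\mathsf{IGA}}$.

*Proof.* Let $\alpha$ be $k$-safe and let $X$ be an optimal censor. Then $X$ is saturated and clean, and no superset of $X$ violates a rule whose body lies in $X$. By Lemma 3, $X\oplus_k\alpha$ is disclosable. Maximality gives $\alpha\in X$. The same argument applies to each $j<k$. ∎

The set $S_k$ need not be a censor, so a final deletion step is required.

**Definition 6 (Level-$k$ censor).** Put $\mathcal C_{-1}=\emptyset$. The *level-$k$ censor* $\mathcal C_k$ is the greatest set $C$ with $\mathcal C_{k-1}\subseteq C\subseteq S_k$ such that every rule whose body lies in $S_k$ and meets $C\setminus\mathcal C_{k-1}$ has a head in $C$. We write $\mathcal E\models_k q$ if $\mathcal T\cup\mathcal C_k\models q$.

The set $\mathcal C_{k-1}$ has this property, and the property is preserved by unions. So $\mathcal C_k$ is well defined. If $S_k$ is a solution, then $\mathcal C_k=S_k$.

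Call $L\subseteq U$ *self-supporting* if every rule whose body meets $L$ has a head in $L$.

**Lemma 5.** *Every self-supporting set $L$ is contained in $\mathcal C_0$.*

*Proof.* Since $\emptyset$ is disclosable, $\mathcal F_0$ is empty and every set is clean. The rules whose bodies meet $L$ satisfy Definition 4: choose a head inside $L$, and note that every newly contained body meets $L$.

Bodies are nonempty, so $L$ is a solution. For $\alpha\in L$ we thus have $X\oplus_0\alpha\subseteq X\cup L$, which shows that $\alpha$ is $0$-safe. Finally, $L$ has the property in Definition 6. ∎

Definitions 4 and 5 quantify over exponentially many sets. The next lemma shows that polynomially many suffice.

**Lemma 6.** *For fixed $\mathcal T$ and $\mathcal P$, the set $\mathcal C_k$ is computable in time $(|\mathcal A|+2)^{O((k+1)^2)}$.*

*Proof.* The set $U$, the rules and $\mathsf{sat}$ are computable in polynomial time. The family $\mathcal F_k$ is a least fixpoint over at most $(|U|+1)^k$ sets. Let $w=\max(k,d)$.

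To compute $\mathcal G_k$, start with the set $\mathcal G$ of all rules and repeatedly delete rules that fail Definition 4. Suppose a clean $X\supseteq B$ is a counterexample for a given $\mathcal H'$. For each $H\in\mathcal H'$, there is then a set $N_H\subseteq X\cup H$ with $N_H\not\subseteq X$ that belongs to $\mathcal F_k$ or is the body of a rule outside $\mathcal G$. The subset
$$B\cup\bigcup_{H\in\mathcal H'}(N_H\setminus H)$$
of $X$ is a counterexample for the same reasons. It has at most $d+(k+1)w$ facts, so only sets of that size need to be tested.

Next, suppose $X$ shows that $\alpha$ is not $k$-safe. Let $N\subseteq X\oplus_k\alpha$ be the offending member of $\mathcal F_k$ or the offending body, so that $|N|\le w$. For $\gamma\in N\cap X$, put $Y_\gamma=\{\gamma\}$. For $\gamma\in N\setminus X$, choose $Y_\gamma\subseteq X$ with $|Y_\gamma|\le k$ and $\gamma\in\mathsf{sat}(Y_\gamma\cup\{\alpha\})$.

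The set $X_0=\mathsf{sat}(\bigcup_\gamma Y_\gamma)$ is a saturated clean subset of $X$, and
$$N\subseteq X_0\oplus_k\alpha\subseteq X\oplus_k\alpha.$$
Hence $X_0$ is also a counterexample. It therefore suffices to test saturations of at most $(k+1)w$ facts.

Finally, start from $S_k$. Whenever a rule with body $B\subseteq S_k$ has no head in the current set, delete $B\setminus\mathcal C_{k-1}$. No fact of $\mathcal C_k$ is ever deleted, and the fixpoint satisfies Definition 6. ∎

**Theorem 1.** *For every local TBox, every policy of arbitrary EDs and every fixed $k\ge0$:*

1. *$\mathcal C_k$ is a closed GA censor, and $\mathcal C_k\subseteq\mathcal C_{k+1}\subseteq\mathcal C_{\mathsf{IGA}}$;*
2. *$\models_k$ satisfies indistinguishability;*
3. *$\models_k$ is decidable in PTIME in data complexity;*
4. *if the TBox is in $\text{DL-Lite}_{\mathcal R}$, then $\mathcal C_{\mathsf{sep}}\subseteq\mathcal C_0$.*

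*Proof.* (1) Consider a rule with body in $\mathcal C_k$. If the body lies in $\mathcal C_{k-1}$, the rule has a head there by induction. Otherwise, it has a head in $\mathcal C_k$ by definition. So $\mathcal C_k$ is a solution. The inclusions follow from Definition 6 and Lemma 4.

(2) Take $\mathcal A'=\mathcal C_k$. In the new instance, the set of all entailed facts is $\mathcal C_k$. It is a solution, and hence self-supporting. By Lemma 5, it is the level-$k$ censor of the new instance.

(3) This follows from Lemma 6 and locality.

(4) Let $L=\mathcal C_{\mathsf{sep}}$. We first show that $L$ is closed. In $\text{DL-Lite}_{\mathcal R}$, each $\beta\in\mathsf{cl}_{\mathcal T}(L)$ follows from a single $\alpha\in L$. If an image $I$ of a body contains $\beta$, then $(I\setminus\{\beta\})\cup\{\alpha\}$ contains an image of the same body. That image contains $\alpha$, by minimality of $I$. Thus $L\cup\{\beta\}$ satisfies $(*)$, and $\beta\in L$.

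Rules of the first kind have singleton bodies, so closedness and $(*)$ make $L$ self-supporting. Lemma 5 applies. ∎

### 5.2 Exactness

We begin with a criterion that applies to arbitrary EDs. A family of heads *covers* a rule if every optimal censor containing the body contains one of these heads.

**Lemma 7.** *If every MUS belongs to $\mathcal F_k$ and every rule is covered by at most $k+1$ of its heads, then $S_k=\mathcal C_{\mathsf{IGA}}$. If, moreover, every rule is covered by at most one head, then $\mathcal C_k=\mathcal C_{\mathsf{IGA}}$.*

*Proof.* The clean sets are now exactly the disclosable ones. A clean $X\supseteq B$ extends to an optimal censor, which contains a covering head $H$. So $X\cup H$ is clean, and $\mathcal G_k$ contains all rules.

If $\alpha\in\mathcal C_{\mathsf{IGA}}$ and $X$ is clean, an optimal censor containing $X$ also contains $X\oplus_k\alpha$. Hence $\alpha$ is $k$-safe, and $S_k=\mathcal C_{\mathsf{IGA}}$ by Lemma 4.

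Under the last hypothesis, a rule with body in $\mathcal C_{\mathsf{IGA}}$ has one head that lies in all optimal censors. So $S_k$ is a solution. ∎

We next define a class of policies for a $\text{DL-Lite}_{\mathcal R}$ TBox $\mathcal T$. The *predicate graph* has a *TBox edge* from the left predicate to the right predicate of each positive inclusion. For each ED, it also has an edge from every body predicate to every head predicate.

A predicate *feeds* a CQ if a possibly empty path of TBox edges leads from it to a predicate of that CQ. The predicate of each fact in an image of a BCQ feeds that BCQ.

**Definition 7 (Layered policy).** $\mathcal P$ is *layered* for $\mathcal T$ if no cycle of the predicate graph uses an edge of a nonlinear ED, and there is a set $\Lambda$ of predicates, closed under TBox edges, such that:

- every ED whose body is fed by a predicate of $\Lambda$ is linear;
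- if an ED is not full, or its body is fed by a predicate of $\Lambda$, then all predicates feeding its head are in $\Lambda$.

Linear policies are layered, with $\Lambda$ the set of all predicates. Denials and acyclic full policies are layered, with $\Lambda=\emptyset$. The policy of [15, Example 1] is in none of these classes, but it is layered with $\Lambda=\{\mathsf{pConsFor},\mathsf{parOf},\mathsf{bioParOf}\}$.

We also need the following kind of policy, modelled on the consent rules of [7].

**Definition 8 (Consent policy).** A *consent policy* for $(\mathcal T,\mathcal P)$ is a full policy $\mathcal P'$ in which each head is $\bot$ or a single atom whose predicate does not occur in $\mathcal T$, in $\mathcal P$, or in any body of $\mathcal P'$.

**Theorem 2.** *Let $\mathcal T$ be local. Then $\mathcal C_k=\mathcal C_{\mathsf{IGA}}$ in each of the following cases.*

1. *$\mathcal P$ is full and every MUS has at most $k$ facts.*
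2. *$\mathcal T$ is in $\text{DL-Lite}_{\mathcal R}$, $\mathcal P$ is layered and $k\ge d^{|\mathcal P|+1}$. If $\mathcal P$ is linear, every $k\geq0$ suffices.*
3. *$\mathcal P$ is full, $k\ge d$, and $\mathsf{sat}(X\cup\{\alpha\})=X\oplus_k\alpha$ for every solution $X$ and every $\alpha\in U$.*
4. *$\mathcal T$ consists of transitivity axioms and $\text{DL-Lite}_{\mathcal R}$ axioms other than those of the form $B\sqsubseteq\exists R$, the policy is a consent policy for $(\mathcal T,\emptyset)$, and $k\ge3d$.*
5. *$\mathcal C_{\mathsf{IGA}}$ is a GA censor and $k\ge(|U|+1)^d$.*

*Proof.* (1) Every rule has at most one head. Hence $Y$ is undisclosable iff $\mathsf{sat}(Y)$ contains the body of a headless rule. So every MUS belongs to $\mathcal F_k$, and Lemma 7 applies.

(2) If $\mathcal P$ is linear, all bodies are singletons and every solution is self-supporting. By Lemma 5, every optimal censor lies in $\mathcal C_0$, which proves the claim.

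In general, let $U_\Lambda$ be the set of facts of $U$ over $\Lambda$. A rule whose body meets $U_\Lambda$ has a singleton body, and all its heads lie in $U_\Lambda$. The heads of rules from non-full EDs also lie in $U_\Lambda$.

Starting from $U_\Lambda$, repeatedly delete a fact $\gamma$ if some rule with body $\{\gamma\}$ has no head in the current set. Let $L$ be the result, and let $N=U_\Lambda\setminus L$. The set $L$ is self-supporting, so $L\subseteq\mathcal C_{\mathsf{IGA}}$. By induction on the deletions, $\{\gamma\}\in\mathcal F_k$ for all $\gamma\in N$.

Call a rule *dead* if all its heads meet $N$. This includes headless rules. No solution contains the body of a dead rule. Every other rule is definite or has a head in $L$. Thus every rule is covered by at most one head.

If $\mathsf{sat}(Y)$ contains the body of a dead rule, then $Y$ is undisclosable, and $Y\in\mathcal F_k$ provided that $|Y|\le k$. Otherwise, $\mathsf{sat}(Y)\cup L$ is a solution. Indeed, rules whose bodies meet $L$ have a head in $L$, and rules with body in $\mathsf{sat}(Y)$ are definite or have a head in $L$.

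It remains to bound the size of a MUS. Each fact of $\mathsf{sat}(Y)$ has a derivation tree by definite rules with leaves in $Y$. The tree branches only at nonlinear EDs, and with degree at most $d$.

Follow a path from a leaf to the root. Until a non-full ED is used, the predicates follow a walk in the predicate graph, so no nonlinear ED is used twice. After a non-full ED is used, all facts lie in $U_\Lambda$ and no further branching occurs. The tree therefore has at most $d^{|\mathcal P|}$ leaves.

A dead body has at most $d$ facts. Hence every MUS has at most $d^{|\mathcal P|+1}$ facts and belongs to $\mathcal F_k$. Lemma 7 applies.

(3) Bodies of headless rules belong to $\mathcal F_k$, so every saturated clean $X$ is a solution. Let $\alpha\in\mathcal C_{\mathsf{IGA}}$. Then $X\oplus_k\alpha$ is a saturated subset of an optimal censor. It is therefore clean and a solution, so $\alpha$ is $k$-safe.

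Thus $S_k=\mathcal C_{\mathsf{IGA}}$. Since rules have at most one head, intersections of solutions are solutions, and $\mathcal C_k=S_k$.

(4) The TBox is a Datalog TBox. We verify the condition in (3). Let $X$ be a solution.

A role fact of $\mathsf{cl}_{\mathcal T}(X\cup\{\alpha\})$ follows by role inclusions either from one fact of $X\cup\{\alpha\}$ or from the composition of a nonempty $R$-walk, for some transitive $R$. Each edge of this walk follows from one fact of $X\cup\{\alpha\}$ by role inclusions. The fact $\alpha$ supplies at most two directed edges, and a shortest such walk uses each at most once. Each of the at most three remaining segments composes to a single fact of $X$, because $X$ is closed.

So each entailed role fact follows from $\alpha$ and at most three facts of $X$. The same holds for concept facts, since each follows from one concept fact of $X\cup\{\alpha\}$ or from one entailed role fact.

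Any other fact of $\mathsf{sat}(X\cup\{\alpha\})$ is a consent head, triggered by at most $d$ entailed facts, and it triggers nothing further. So $3d$ facts of $X$ always suffice.

(5) Every undisclosable $Y$ is in $\mathcal F_k$, by downward induction on $|Y|$. Indeed, $\mathsf{sat}(Y)$ violates some rule, and for each of its heads $H$ the set $\mathsf{sat}(Y\cup H)$ is larger than $Y$ and undisclosable.

No rule has more than $(|U|+1)^d$ heads, so Lemma 7 gives $S_k=\mathcal C_{\mathsf{IGA}}$. This set is closed, being an intersection of closed sets. By hypothesis, it is therefore a solution. ∎

By case (2) and the PTIME-hardness of IGA-entailment for linear policies [15, Thm. 3], each $\models_k$ is PTIME-complete for $\text{DL-Lite}_{\mathcal R}$. Case (5) says that the sequence reaches $\mathcal C_{\mathsf{IGA}}$ whenever any GA censor equals it.

**Example 2.** In Example 1, every MUS has at most two facts. Hence $\mathcal C_2=\mathcal C_{\mathsf{IGA}}=\{\mathsf{Susp}(\mathsf{max})\}$, whereas $\mathcal C_{\mathsf{sep}}$ is empty.

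Case (4) does not follow from case (1). If $R$ is transitive and $\exists x\,R(x,x)$ is denied, a simple $R$-cycle of any length is a MUS. ∎

## 6 Limits of Exactness

### 6.1 Arbitrary Epistemic Dependencies

Unless $\mathrm{PTIME}=\mathrm{NP}$, fullness cannot be dropped from Theorem 2(1), whichever tractable sound semantics one uses. Nor can such a semantics retain all MPV answers on the instances where they are sound. One reduction proves both claims. It uses a cycle of clauses, as in [6,15].

**Proposition 2.** *Consider a sound entailment relation that agrees with IGA-entailment on all instances in which every MUS has at most two facts and $\mathcal C_{\mathsf{MPV}}=\mathcal C_{\mathsf{IGA}}$ is a GA censor. This relation is coNP-hard in data complexity, even for the empty TBox.*

*Proof.* Use the following EDs, with free variables universally quantified:
$$
\begin{array}{l}
\mathrm K\,\mathsf{Cl}(x)\to\mathrm K\,\exists y,z\,(\mathsf{Nx}(x,y)\wedge\mathsf{Cl}(y)\wedge\mathsf{Occ}(x,z)\wedge\mathsf{Tr}(z)),\\
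\mathrm K(\mathsf{Tr}(x)\wedge\mathsf{Tr}(y))\to\mathrm K\,\mathsf{Ok}(x,y),\\
\mathrm K(\mathsf{Cl}(x)\wedge B(y))\to\mathrm K E(y),\qquad \mathrm K E(y)\to\bot.
\end{array}
$$
Let $\varphi$ be a nonempty CNF with nonempty clauses. Assert $\mathsf{Cl}$ of all clauses, and arrange them in an $\mathsf{Nx}$-cycle. Let $\mathsf{Occ}$ link each clause to its literals. Assert $\mathsf{Tr}$ of both literals of every variable, and $\mathsf{Ok}$ of all noncomplementary pairs of literals. Add $B(b)$ and $E(b)$.

Some GA censor contains a $\mathsf{Cl}$-fact iff $\varphi$ is satisfiable. No such censor contains $B(b)$. So, if $\varphi$ is satisfiable, a sound relation does not entail $B(b)$.

If $\varphi$ is unsatisfiable, the MUSs are $\{E(b)\}$, the singleton $\mathsf{Cl}$-facts, and the complementary pairs of $\mathsf{Tr}$-facts. Then $\mathcal C_{\mathsf{IGA}}$ consists of $B(b)$ and the facts over $\mathsf{Nx}$, $\mathsf{Occ}$ and $\mathsf{Ok}$, and it is a GA censor. It equals $\mathcal C_{\mathsf{MPV}}$, whose first round removes the $E$- and $\mathsf{Tr}$-facts and whose second removes the $\mathsf{Cl}$-facts. Hence the relation entails $B(b)$. ∎

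### 6.2 Guarded Epistemic Dependencies

A policy is *guarded* if it has no constants and every body is quantifier-free, with one atom containing all its variables. Heads are unrestricted. Throughout this subsection we assume:

> **(G)** $\mathcal T$ is a normalized $\mathcal{ELHI}_\bot$ TBox and $\mathcal P$ is guarded. Moreover, $\mathcal P$ is full or $\mathcal T$ has no axiom $A\sqsubseteq\exists R.C$.

The consent policies that we add to $\mathcal P$ need not be guarded. Call $(\mathcal T,\mathcal P)$ *hard* if there are a consent policy $\mathcal P'$ and a ground BCQ whose IGA-entailment under $\mathcal T$ and $\mathcal P\cup\mathcal P'$ is coNP-hard.

An ABox $X$ is *compliant* if it is consistent and closed, and $\mathcal T\cup X$ satisfies $\mathcal P$. Facts over predicates outside $\mathcal T$ and $\mathcal P$ are irrelevant to compliance. The pair $(\mathcal T,\mathcal P)$ is *hereditary* if all restrictions $X|_V$ of compliant sets are compliant.

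Both reductions below use *compatibility EDs* for a finite set of predicates. These are all the EDs $\mathrm K(\gamma\wedge\gamma')\to\mathrm K\,\mathsf{Ok}(x,y)$, where $\gamma,\gamma'$ are atoms over those predicates with pairwise distinct, universally quantified variables, $x$ occurs in $\gamma$, and $y$ occurs in $\gamma'$. The predicate $\mathsf{Ok}$ is fresh.

We declare some pairs of distinct individuals *incompatible* and assert $\mathsf{Ok}$ of all other pairs. A censor then cannot mention two incompatible individuals in facts over the chosen predicates.

**Lemma 8.** *If $(\mathcal T,\mathcal P)$ is not hereditary, it is hard.*

*Proof.* There are a compliant $M$ and an individual $w$ such that deleting the facts mentioning $w$ leaves a noncompliant set $M^-$. We may take $M$ over the predicates of $\mathcal T$ and $\mathcal P$. The set $M^-$ is consistent and closed, so it fails $\mathcal P$. The query is the conjunction of $M^-$. We add compatibility EDs for the predicates of $\mathcal T$ and $\mathcal P$ and for a fresh predicate $\mathsf{Tr}$.

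Given a nonempty CNF $\varphi$, create for each clause $j$ a copy $M_j$ of $M$ in which only $w$ is renamed, to $w_j$. The ABox consists of all $M_j$, the facts $\mathsf{Tr}(\ell)$ for all literals $\ell$, and the $\mathsf{Ok}$-facts. The incompatible pairs are complementary literals, distinct copies of $w$, and $w_j$ with each literal of clause $j$.

Sending all $w_j$ to $w$ maps $\bigcup_jM_j$ homomorphically to $M$. So the ABox is consistent, and the part of any censor over the predicates of $\mathcal T$ and $\mathcal P$ lies in a single $M_j$.

If $\varphi$ is satisfiable, some optimal censor contains the $\mathsf{Tr}$-facts of a satisfying assignment. Its part over the predicates of $\mathcal T$ and $\mathcal P$ mentions no $w_j$. That part is a compliant subset of $M^-$, and hence a proper subset. The query is not IGA-entailed.

If $\varphi$ is unsatisfiable, let $D$ be an optimal censor. Some clause $j$ has no literal with a $\mathsf{Tr}$-fact in $D$. If $D$ uses a copy of $w$ outside the $\mathsf{Ok}$-facts, we can take $j$ to be its index. Adding $M_j$ and all $\mathsf{Ok}$-facts to $D$ gives a censor. So $M^-\subseteq D$, and the query is IGA-entailed. ∎

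Now suppose the pair is hereditary. Call $X$ *feasible* if it has a compliant superset. A set $V$ is *guarded in $X$* if it is a singleton or the set of individuals of a fact of $X$.

**Lemma 9.** *For a hereditary pair, the following hold.*

1. *Every feasible $X$ has a least compliant superset $[X]$, with the same individuals.*
2. *If $M$ is compliant and $h$ is a map on a finite set of individuals, the set of facts whose $h$-image lies in $M$ is compliant. Consequently, if $h$ maps $X$ into a feasible $X'$, then $X$ is feasible and $h([X])\subseteq[X']$.*
3. *The set $[X]$ is computed by repeated* local steps*, each of which adds $[Z|_V]$ to the current set $Z$ for some $V$ guarded in $Z$. The set $X$ is infeasible iff this process meets an infeasible $Z|_V$.*

*Proof.* Suppose first that $\mathcal P$ is full. The intersection of two compliant sets is compliant, because all required head atoms lie in both. In (2), the preimage is consistent and closed because homomorphisms preserve entailment and inconsistency. Its required head atoms have their images in $M$, so it is compliant.

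Otherwise, $\mathcal T$ is Datalog. The compliant sets are then the finite models of the tuple-generating dependencies (TGDs) and denials obtained from $\mathcal T\cup\mathcal P$ by erasing $\mathrm K$. Such models are closed under direct products. An intersection is the restriction of a product to its diagonal, so it is compliant by heredity. Preimages under surjective maps are models, since existential witnesses can be lifted. General preimages are restrictions of these.

In both cases, closure under intersections and heredity give (1).

For (3), it suffices to show that $Z$ is compliant whenever all its guarded restrictions are. Consistency and closedness follow from Lemma 1. Each entailed ED body then lies in a guarded restriction, which entails the head. ∎

Let $b\geq1$ bound the number of facts over two individuals and the predicates of $\mathcal T$ and $\mathcal P$. A hereditary pair is *bounded* if there is $m\ge1$ such that, for every feasible $X$ and every $\beta\in[X]$, we have $\beta\in[Y]$ for some $Y\subseteq X$ with $|Y|\le m$.

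**Lemma 10.** *If the pair is hereditary and bounded, then for every consent policy $\mathcal P'$ there is $k$ such that $\mathcal C_k=\mathcal C_{\mathsf{IGA}}$ on all instances $\langle\mathcal T,\mathcal P\cup\mathcal P',\mathcal A\rangle$.*

*Proof.* We first show that a minimal infeasible set $X$ has at most $bm$ facts. Suppose it has more, and run the local steps. Inductively, every fact present lies in $[Y]$ for some $Y\subseteq X$ with $|Y|\le m$. The at most $b$ relevant premises of a step therefore lie in $[Y']$ for a proper, hence feasible, subset $Y'$ of $X$. The step succeeds, and boundedness applied to $Y'$ preserves the invariant. So $X$ is feasible, a contradiction.

In the extended instance, a set $X\subseteq U$ is disclosable iff

- $X$ is feasible,
- $[X]\subseteq U$, and
- $[X]$ contains no body of a headless rule from $\mathcal P'$.

Necessity is immediate. For sufficiency, adding the required consent heads to $[X]$ gives the least solution containing $X$. Consequently, every MUS has at most $m\max(b,d)$ facts. If $\mathcal P$ is full, Theorem 2(1) finishes the proof.

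Otherwise, $\mathcal T$ is Datalog. The existence of least solutions shows that every rule is covered by at most one head. By Lemma 7, it remains to place every MUS $Y$ in $\mathcal F_k$, for $k$ independent of $\mathcal A$.

We use finite controllability [2]: if a BUCQ holds in all finite models of an ABox and a finite set of guarded TGDs, then it holds in all their models, and hence after finitely many chase steps. Apply this to $Y$, the TGDs from the proof of Lemma 9, and the query "some denial body holds, or all facts of $[Y]$ hold". The second alternative is omitted if $Y$ is infeasible.

We obtain a chase sequence $Y=Y_0\subseteq\dots\subseteq Y_\ell$ whose last member satisfies this query. There are finitely many possible $Y$, up to renaming individuals and irrelevant predicates. We can thus choose one $k$ that bounds all the sizes $|Y_\ell|$.

We show by downward induction on $i$ that $h(Y_i)\in\mathcal F_k$ for every homomorphism $h:Y_i\to U$ fixing the individuals of $Y$.

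Let $i=\ell$. If $Y_\ell$ matches a denial body, the denial comes from $\mathcal P$, since $U$ is consistent. Otherwise, $[Y]\subseteq h(Y_\ell)\subseteq U$, and the third condition above must fail for $Y$. In both cases, $\mathsf{sat}(h(Y_\ell))$ contains the body of a headless rule.

Let $i<\ell$. The $h$-image of the next chase step gives a rule with body in $\mathsf{sat}(h(Y_i))$, each of whose heads $H$ entails the instantiated conclusion together with $\mathcal T$. The set $\mathsf{sat}(h(Y_i)\cup H)$ is closed and $\mathcal T$ is Datalog, so $h$ extends to a homomorphism of $Y_{i+1}$ into that set. By induction, the set contains a member of $\mathcal F_k$. Hence $h(Y_i)\in\mathcal F_k$.

Taking $i=0$ gives $Y\in\mathcal F_k$. ∎

For the unbounded case we use unraveling and pumping, as in the study of $\mathcal{EL}$ queries in [13]. The *graph* of an ABox joins distinct individuals that occur in a common fact. Local steps do not change it.

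**Lemma 11.** *If the pair is hereditary and unbounded, there are fixed facts $\alpha,\beta$ such that, for every $n$, one can construct in time polynomial in $n$ a feasible ABox $X$ with the following properties:*

- *$\alpha\in X$ and $\beta\in[X]\setminus[X\setminus\{\alpha\}]$;*
- *the graph of $X$ is a tree with $n$ vertices $v_1,\dots,v_n$, not occurring in $\alpha$ or $\beta$, each of which separates the individuals of $\alpha$ from those of $\beta$. The tree may have further vertices.*

*Proof.* Call a feasible set a *support* of $\beta$ if it is minimal with $\beta\in[X]$. There are arbitrarily large supports, and they use only predicates of $\mathcal T$ and $\mathcal P$.

*Unraveling.* Take a support, and form the tree of walks in its graph that start at an individual of $\beta$. Copy onto each vertex and each edge the facts of the vertex or edge to which it projects. Each local step can be reproduced at every copy that is far enough from the leaves. So a sufficiently deep finite part of the tree derives a copy of $\beta$ at its root.

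This part is feasible by Lemma 9(2). By the same statement and minimality, any support inside it projects onto the whole original support. Thus there are arbitrarily large supports whose graphs are trees, rooted at an individual of $\beta$.

*Bounding the degree.* Fix a run of local steps on such a support. A vertex $v$ has at most $b$ children $u$ for which a step on $\{v,u\}$ produces a new fact over $\{v\}$. For any other child not occurring in $\beta$, all facts mentioning its subtree could be deleted without affecting the derivation of $\beta$. By minimality, $v$ has at most $b+1$ children. So these supports have unbounded depth.

*Pumping.* Take a deep support $X$, and let $\alpha$ be a fact mentioning a deepest vertex. Consider the vertices $v$ on the path to that vertex, omitting the first two and the last two. Let $X_v$ be the restriction of $X$ to the subtree at $v$.

For each set $Z$ of facts over $\{v\}$, record whether each of
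$$X_v\cup Z\qquad\text{and}\qquad(X_v\setminus\{\alpha\})\cup Z$$
is feasible and, if so, which facts over $\{v\}$ it derives. Up to renaming $v$, there are finitely many possible records. For a deep enough support, some $v$ and a proper descendant $v'$ have the same record.

A subtree interacts with the rest of the tree only through the facts over its root. Replacing $X_{v'}$ by a fresh copy of $X_v$ therefore preserves feasibility and all facts derived outside that subtree, both with and without the copy of $\alpha$.

Repeat this replacement $n$ times, always in the newest copy, and rename individuals so that the last copy of $\alpha$ is $\alpha$. The size grows linearly, and the copies of $v'$ provide the separating vertices. ∎

**Lemma 12.** *If the pair is hereditary and unbounded, it is hard.*

*Proof.* We reduce from non-3-colorability. Let $G$ be a loopless graph on $\{1,\dots,n\}$, and take $X$ from Lemma 11.

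Replace each $v_i$ by three copies $v_i^1,v_i^2,v_i^3$, and let $M$ be the preimage of $[X]$ under the map that identifies them. The set $M$ is compliant by Lemma 9(2). Using compatibility EDs for the predicates of $\mathcal T$ and $\mathcal P$, declare $v_i^c$ and $v_j^c$ incompatible for every edge $\{i,j\}$ of $G$ and every $c$.

Also add $\forall\vec x\,(\mathrm K p(\vec x)\to\mathrm K\,\mathsf{Ok}'(\vec x))$, where $p$ is the predicate of $\beta$ and $\mathsf{Ok}'$ is fresh. Assert $\mathsf{Ok}'$ of all tuples except the arguments of $\beta$. The ABox consists of $M$ and these consent facts. No censor contains $\beta$. The query is $\alpha$.

Suppose $G$ has a 3-coloring $c$. Rename each $v_i$ in $[X\setminus\{\alpha\}]$ to $v_i^{c(i)}$. The resulting set is compliant, omits $\beta$, and mentions no incompatible pair. With all consent facts, it is a censor. Any closed censor that extends it and contains $\alpha$ would contain $\beta$. Hence $\alpha\notin\mathcal C_{\mathsf{IGA}}$.

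Suppose $G$ is not 3-colorable. Let $D$ be an optimal censor, and let $D_0=D\cap M$. If $D_0$ mentioned a copy of every $v_i$, choosing one for each $i$ would give a 3-coloring. So $D_0$ omits all copies of some $v_i$.

The connected component of $\alpha$ in $D_0\cup\{\alpha\}$ then contains no individual of $\beta$. Since $D_0$ is compliant, local steps add facts only within this component. Thus $[D_0\cup\{\alpha\}]$ is a subset of $M$ that omits $\beta$ and mentions no incompatible pair. With all consent facts, it is a censor containing $D$. Maximality gives $\alpha\in D$, so $\alpha\in\mathcal C_{\mathsf{IGA}}$. ∎

**Theorem 3.** *Let $\mathcal T$ and $\mathcal P$ satisfy (G). At least one of the following holds, and exactly one holds if $\mathrm{PTIME}\ne\mathrm{NP}$.*

1. *For every consent policy $\mathcal P'$, there is $k$ such that $\mathcal C_k=\mathcal C_{\mathsf{IGA}}$ on all instances $\langle\mathcal T,\mathcal P\cup\mathcal P',\mathcal A\rangle$.*
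2. *For some consent policy $\mathcal P'$ and some ground BCQ, IGA-entailment under $\mathcal T$ and $\mathcal P\cup\mathcal P'$ is coNP-hard in data complexity.*

*The first alternative holds if $(\mathcal T,\mathcal P)$ is hereditary and bounded, and the second holds otherwise.*

*Proof.* Combine Lemmas 8, 10 and 12. If both alternatives held, Theorem 1(3) would place a coNP-hard problem in PTIME. ∎

For example, the TBox $\{\exists R.A\sqsubseteq A\}$ with the empty policy is unbounded. It belongs to both $\mathcal{EL}$ and $\mathcal{RL}$. So, unless $\mathrm{PTIME}=\mathrm{NP}$, no tractable semantics for either logic is exact on all consent policies.

## 7 Conclusions

We showed that the MPV censor can disclose facts outside the intersection of the optimal censors. We replaced it with a sequence of sound, polynomial-time censors that satisfy indistinguishability for arbitrary EDs over local TBoxes. The sequence is exact on classes that go beyond denials and linear policies. Under assumption (G), and unless $\mathrm{PTIME}=\mathrm{NP}$, it is exact whenever IGA-entailment remains tractable under all extensions by consent policies.

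Our results are theoretical. The exponent in Lemma 6 grows quadratically with the level, and we have not evaluated the construction experimentally. It also remains open whether the dichotomy extends to unguarded policies, or to existential conclusions in both the TBox and the policy, and how best to treat $\mathcal{EL}$ TBoxes outside normal form.
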